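# Skeleton of Maximal Monotone Operators Values and Propagation of Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract** We describe the nearby points from which a value of a maximal monotone operator can be reached. In Hilbert spaces, an element of a face of codimension $m$ is attained, up to any prescribed error, along an $m$-dimensional Hölder graph issuing from the reference point. This gives a reconstruction formula, with an optimal number of terms, after discarding any set that contains no $m$-cell, provided the affine hull of the domain has dimension at least $m$. In $\mathbb R^n$ the graph can be chosen Lipschitz, and for subdifferentials it can be chosen d.c. (difference of convex). We deduce an exact description of the sets that may be discarded for convex functions on $\mathbb R^n$. We also show that, under the Albano–Cannarsa condition, singularities of semiconcave functions with linear modulus propagate along d.c. arcs and surfaces in every finite dimension. The medial axis of any closed subset of $\mathbb R^n$ is exactly a countable union of d.c. surfaces of various dimensions.

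**Keywords** Maximal monotone operators · Faces of convex sets · Propagation of singularities · D.c. selections · Medial axis

**Mathematics Subject Classification** 47H05 · 26B25 · 49J52 · 52A20

## 1 Introduction

Let $A$ be a maximal monotone operator on a Hilbert space $H$. Extending a formula of [7], Hantoute and Nguyen [10] proved that

$$\operatorname{bd}(Ax)=\operatorname*{Limsup}_{y\to x,\ y\ne x}Ay. \tag{1.1}$$

They deduced that, when this set is nonempty, $Ax$ is recovered from convex combinations of two such limits and the normal cone to the domain. Banach space versions appear in [16,20]. Formula (1.1) discards the single point $x$. At the other extreme, [18, Theorem 25.6] recovers the subdifferential of a convex function on $\mathbb R^n$ with solid domain after discarding all points of nondifferentiability; see [4] for monotone operators.

Our purpose is to determine where the nearby points in such formulas lie. Given $x^*\in Ax$ and $\rho>0$, we study near $x$ the set

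$$\{y:\operatorname{dist}(x^*,Ay)<\rho\}. \tag{1.2}$$

This set need not be convex and often has empty interior. The problem of propagation of singularities is a special case: if $A=\partial\varphi$ with $\varphi$ finite on $\mathbb R^n$, and $x^*$ is not a limit of gradients, then for small $\rho$ the set (1.2) consists near $x$ of singular points of $\varphi$.

Upper bounds for singular sets are well understood. By Zajíček's theorem [23], the points where $\dim\partial\varphi\ge n-m$ are covered by countably many $m$-dimensional d.c. surfaces. These surfaces generally leave the singular set, and less is known about what the singular set *contains*. Ambrosio, Cannarsa and Soner [2] obtained lower bounds on its size. Albano and Cannarsa [1] constructed Lipschitz singular arcs, and Lipschitz images of a piece of the normal cone $\mathrm N_{Ax}(x^*)$. Zajíček [24] showed that for $n=2$ the arcs can be taken d.c., that is, of finite turn. For distance functions, Miura and Tanaka [15] proved that the singular set is a countable union of d.c. hypersurfaces up to an exceptional set of codimension two, and described it completely in dimension two.

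Our main result, Theorem 4.2, applies in every finite dimension and codimension. If $H=\mathbb R^n$ and $x^*$ lies in a face of $Ax$ of codimension $m$, then (1.2) contains a graph

$$\{x+s+g(s): s\in C,\ \|s\|\le\delta\},\qquad g(0)=0,$$

over an $m$-dimensional convex cone $C$. The map $g$ is Lipschitz in general, and can be chosen d.c. when $A$ is a subdifferential. This has three consequences.

- For convex functions on $\mathbb R^n$, formula (1.1) survives the removal of a set $E$ if and only if $E$ contains no d.c. arc. There is a corresponding equivalence in each codimension (Theorem 4.4).
- Propagation along d.c. arcs, proved in [24] for $n=2$, holds for every $n$. Singularities also propagate along d.c. surfaces whose dimension is the codimension of the face, which can exceed the dimension of the normal cone used in [1] (Theorem 5.1).
- For a large class of Hamilton–Jacobi equations, including the eikonal equation, the singular set of a semiconcave solution *equals* a countable union of d.c. surfaces of various dimensions, with no exceptional set (Theorem 5.2).

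The main tool is Theorem 4.1. It selects approximate zeros of a bounded coercive monotone family as a Lipschitz function of the parameter, and as a d.c. function in the convex case.

In an arbitrary Hilbert space we obtain a Hölder graph, which suffices for reconstruction. If $E$ contains no $m$-cell and the affine hull of $\operatorname{dom}A$ has dimension $n\ge m$, then for $x\in\operatorname{dom}A$

$$Ax=\mathrm N_{\operatorname{cl}(\operatorname{dom}A)}(x)+\operatorname{co}_r\Big\{\operatorname*{Limsup}_{y\to x,\ y\notin E\cup\{x\}}Ay\Big\},\qquad r=\Big\lceil\frac{n+1}{n-m+1}\Big\rceil, \tag{1.3}$$

with $r=2$ when $n=\infty$ (Theorem 3.2). The case $m=1$ contains the formula of [10], and the case $m=n$ is of the type given in [18]. We do not prove Lipschitz regularity in infinite dimensions, nor d.c. regularity for operators other than subdifferentials.

Section 2 fixes the notation and gives two preliminary lemmas. Section 3 contains the results valid in Hilbert spaces. Section 4 proves the selection theorem and the finite-dimensional structure theorems. Section 5 treats semiconcave functions, prox-regular sets and Chebyshev sets.

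## 2 Notations and Preliminary Results

Throughout, $H$ is a real Hilbert space and $\mathrm B_\rho$ is the closed ball of radius $\rho$ centered at $0$. We write $\mathrm I_K$, $\sigma_K$, $\mathrm N_K$ and $\operatorname{rec}K$ for the indicator function, support function, normal cone and recession cone of a convex set $K$. The set of convex combinations of at most $r$ points of $S$ is $\operatorname{co}_rS$. Outer limits are taken in norm. When a finite-dimensional subspace $V$ is given, $P$ and $Q$ are the orthogonal projections onto $V$ and $V^\perp$.

The operator $A:H\rightrightarrows H$ is always maximal monotone. Its graph $\operatorname{Gr}A$ carries the norm topology, and $\pi(x,x^*):=x$. For $E\subset H$ we put

$$A_E(x):=\operatorname*{Limsup}_{y\to x,\ y\notin E\cup\{x\}}Ay,$$

which is a closed subset of $Ax$. The resolvent $J=(I+A)^{-1}$ is defined on $H$ and satisfies

$$\|Jz-Jz'\|^2\le\langle Jz-Jz',z-z'\rangle. \tag{2.1}$$

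Moreover, $I-J$ is nonexpansive and $z-Jz\in A(Jz)$; see [5]. For $x\in\operatorname{dom}A$ one has $\operatorname{rec}(Ax)=\mathrm N_{\operatorname{cl}(\operatorname{dom}A)}(x)$ [10, Lemma 3.2].

In finite dimensions we use the following facts from [19, Chapter 12]. A sum of two maximal monotone operators is maximal if one domain meets the interior of the other. If $A$ has bounded range, then it has full domain, and $y\mapsto\Theta^*A(\Theta y+b)$ is maximal monotone for every linear map $\Theta$ and vector $b$. These operations take subdifferentials of proper lower semicontinuous (lsc) convex functions to subdifferentials.

A map between Euclidean spaces is *d.c.* if each coordinate is a difference of two finite convex functions. Such maps are locally Lipschitz, and the class is stable under sums, finite maxima and minima, and compositions [11]. An *$m$-dimensional Lipschitz (d.c.) surface* in $\mathbb R^n$ is a set $\{s+g(s):s\in O\}$, where $O$ is a nonempty open subset of an $m$-dimensional subspace $V$ and $g:V\to V^\perp$ is Lipschitz (d.c.). For $m=0$ it is a point. A d.c. arc is such a graph over a nondegenerate interval.

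An *$m$-cell* is a homeomorphic copy of $[0,1]^m$. We denote topological and Hausdorff dimension by $\dim$ and $\dim_{\mathcal H}$. For separable metric spaces $\dim\le\dim_{\mathcal H}$, and an $m$-cell has topological dimension $m$ [12].

**Definition 2.1** Let $K\subset H$ be closed and convex, and let $p\in K$. Consider the linear subspace

$$L(K,p):=\{h\in H: p\pm th\in K\text{ for some }t>0\}.$$

Its algebraic codimension in $H$ is denoted by $\operatorname{codim}(K,p)\in\{0,1,\dots,\infty\}$. The *skeleton of codimension $m$* is

$$\operatorname{Sk}_m(K):=\{p\in K:\operatorname{codim}(K,p)\ge m\}.$$

In $\mathbb R^n$, $\dim L(K,p)$ is the dimension of the smallest face containing $p$. Thus $\operatorname{Sk}_m(K)$ is the union of the faces of dimension at most $n-m$.

**Lemma 2.1** *If $\operatorname{codim}(K,p)<\infty$, then $L:=L(K,p)$ is closed and $p+(L\cap\mathrm B_\delta)\subset K$ for some $\delta>0$. In particular, $\operatorname{Sk}_1(K)=\operatorname{bd}K$.*

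*Proof* The set $S:=(K-p)\cap(p-K)\cap\mathrm B_1$ spans $L$. Let $V$ be a finite-dimensional complement of $L$. Then $S+(V\cap\mathrm B_1)$ is closed, convex, symmetric and absorbing, so it contains some $\mathrm B_\delta$ by Baire's theorem. The projection onto $L$ along $V$ therefore maps $\mathrm B_\delta$ into $S$. Hence it is bounded, $L$ is closed, and $L\cap\mathrm B_\delta\subset S$. □

The next covering result is known (see [21,23]); we include its short proof.

**Lemma 2.2** *Let $H$ be separable and $k$ finite. The set of $x$ such that $\operatorname{codim}(Ax,x^*)=k$ for some $x^*\in Ax$ is covered by countably many Lipschitz images of subsets of $\mathbb R^k$.*

*Proof* Let $V$ be a $k$-dimensional subspace, $q\in H$ and $\delta>0$. Denote by $Z(V,q,\delta)$ the set of $x$ such that $Ax$ meets $q+w+(V\cap\mathrm B_1)$ for every $w\in V^\perp\cap\mathrm B_\delta$. For $x,x'$ in this set, monotonicity with opposite choices of $w$ gives $\delta\|Q(x-x')\|\le\|P(x-x')\|$. So $Z(V,q,\delta)$ is a Lipschitz graph over a subset of $V$.

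Fix a countable dense set $D\subset H$, and let $\operatorname{codim}(Ax,x^*)=k$. By Lemma 2.1, $L(Ax,x^*)$ has a complement $V$ spanned by vectors of $D$, and the projection onto $L(Ax,x^*)$ along $V$ is bounded. It follows that $x\in Z(V,q,\delta)$ for $q\in D$ close to $x^*$ and small rational $\delta$. □

## 3 Skeleton of Maximal Monotone Operators Values

In this section $H$ is arbitrary. We first single out the directions in which it is possible to leave the reference point.

**Definition 3.1** Let $K$ be closed and convex, $p\in K$ and $\rho>0$. A closed convex cone $C$, spanning a finite-dimensional subspace $V$, is *$\rho$-transversal to $K$ at $p$* if

$$\langle e,\xi\rangle<0\quad\text{whenever } e\in C\setminus\{0\},\ \xi\in V,\ \|\xi\|=\rho,\ p+\xi\in K.$$

**Lemma 3.1** *For every $\rho>0$ the following hold.*

(i) *If $p\in\operatorname{Sk}_m(K)$, $1\le m<\infty$, there is an $m$-dimensional $\rho$-transversal cone.*

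(ii) *A finite-dimensional subspace $V$ with $K\cap(p+V)=\{p\}$ is $\rho$-transversal.*

(iii) *If $0\ne v\in\mathrm N_K(p)$, the ray $\mathbb R_+v$ is $\rho$-transversal.*

*Proof* Assertions (ii) and (iii) are immediate. For (i), take $V$ of dimension $m$ with $V\cap L(K,p)=\{0\}$. Then $0$ is an extreme point of $(K-p)\cap V$. It is therefore outside the convex hull of the compact set $S:=\{\xi\in(K-p)\cap V:\|\xi\|=\rho\}$. Choose $e_0\in V\setminus\{0\}$ with $\langle e_0,\cdot\rangle<0$ on $S$. A small closed ball of $V$ around $e_0$ generates the required cone. □

As in [1], the first construction uses a proximal mapping. Restricting it to $V$ turns its image into a graph.

**Theorem 3.1** *Let $C$ be $\rho$-transversal to $Ax$ at $x^*$, with span $V$. There exist $\delta>0$ and $g:C\cap\mathrm B_\delta\to V^\perp$ such that $g(0)=0$ and, for all $s,s'\in C\cap\mathrm B_\delta$,*

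$$\|g(s)-g(s')\|^2\le2\rho\|s-s'\|,\qquad \operatorname{dist}\big(x^*,A(x+s+g(s))\big)<\rho.$$

*Proof* We may assume $x=x^*=0$, so that $J\xi=0$ exactly when $\xi\in A0$. Let $S$ be the sphere of radius $\rho$ in $V$, and put

$$Z:=\{\xi\in S:\langle e,\xi\rangle\ge0\text{ for some unit vector }e\in C\}.$$

This set is compact and disjoint from $A0$. By (2.1), there is $\delta>0$ with $\langle J\xi,\xi\rangle>\delta\rho$ on $Z$.

Let $s\in C$ with $0<\|s\|\le\delta$. Then $\langle PJ\xi-s,\xi\rangle>0$ for all $\xi\in S$. On $Z$ this follows from the choice of $\delta$, and off $Z$ from $\langle s,\xi\rangle<0\le\langle J\xi,\xi\rangle$. Brouwer's theorem gives $\xi(s)\in V$ with $\|\xi(s)\|<\rho$ and $PJ\xi(s)=s$.

Put $\xi(0):=0$ and $g(s):=QJ\xi(s)$. By (2.1),

$$\|g(s)-g(s')\|^2\le\langle s-s',\xi(s)-\xi(s')\rangle\le2\rho\|s-s'\|.$$

Finally, $\xi(s)-J\xi(s)$ belongs to $A(s+g(s))$ and has norm at most $\|\xi(s)\|<\rho$. □

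This yields a rank–nullity formula for monotone operators.

**Corollary 3.1** *If $H$ is separable and $U\subset\operatorname{Gr}A$ is nonempty and relatively open, then*

$$\dim\pi(U)=\dim_{\mathcal H}\pi(U)=\sup_{(x,x^*)\in U}\operatorname{codim}(Ax,x^*).$$

*Proof* By Lemma 3.1 and Theorem 3.1, $\pi(U)$ contains an $m$-cell for every integer $m$ not exceeding the supremum. If the supremum is finite, it bounds $\dim_{\mathcal H}\pi(U)$ by Lemma 2.2. □

To pass from the skeleton to the whole value we need a Carathéodory theorem for faces. Results of this kind appear in [8,14]. The proof below rests on the connectedness of the one-skeleton of a convex body, which goes back to Larman and Rogers [13].

**Lemma 3.2** *Let $\Gamma$ be a pointed closed convex cone in a Euclidean space, and let $\Gamma_a$ be the closure of the union of its faces of dimension at most $a$. Then $\Gamma_{a+b}\subset\Gamma_a+\Gamma_b$ for all integers $a,b\ge1$.*

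*Proof* Pointedness implies that $\Gamma_a+\Gamma_b$ is closed. So it suffices to consider a point $u$ in a face of dimension $N\le a+b$. Replacing $\Gamma$ by this face, we assume that $\Gamma$ spans $\mathbb R^N$. The case $N\le1$ is trivial, so let $N\ge2$.

The set $D:=\Gamma\cap(u-\Gamma)$ is compact and convex, and $0$ and $u$ are exposed points of it. Put

$$X:=D\cap\Gamma_a,\qquad Y:=D\cap(u-\Gamma_b).$$

These sets are closed, $0\in X$ and $u\in Y$. We must show that they meet.

For $v\in D$ we have $L(D,v)=L(\Gamma,v)\cap L(\Gamma,u-v)$. If this space has dimension at most one, then

$$\dim L(\Gamma,v)+\dim L(\Gamma,u-v)\le a+b+1,$$

and hence $v\in X\cup Y$.

Suppose that $X\cap Y=\emptyset$, and let $\Omega:=\{e:\dim\partial\sigma_D(e)\le1\}$. For $e\in\Omega$, the connected face $\partial\sigma_D(e)$ lies entirely in $X$ or entirely in $Y$. Since $\partial\sigma_D$ has closed graph, this splits $\Omega$ into two nonempty relatively closed sets.

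By Lemma 2.2, however, $\mathbb R^N\setminus\Omega$ has zero $(N-1)$-dimensional Hausdorff measure. Radial projection then shows that two points of $\Omega$ are joined in $\Omega$ by a two-segment path through almost every point of their bisecting hyperplane. So $\Omega$ is connected, a contradiction. □

**Proposition 3.1** *Let $K\subset H$ be nonempty, closed and convex, and let $m\geq1$ be an integer. Suppose the lineality space of $K$ has codimension $n\in[m,\infty]$. With $r$ as in (1.3),*

$$K=\operatorname{rec}K+\operatorname{co}_r\big(\operatorname{cl}\operatorname{Sk}_m(K)\big).$$

*Proof* Only "$\subset$" needs proof. Fix $p\in K$. Choose a subspace $W$ orthogonal to the lineality space, of dimension $n':=n$ if $n<\infty$ and $n':=2m-1$ otherwise. Put $d:=n'-m+1$, so that $rd\ge n'+1$.

The set $K':=(K-p)\cap W$ contains no line. Hence the closed cone $\Gamma\subset W\times\mathbb R$ generated by $K'\times\{1\}$ is pointed. By Lemma 3.2, $(0,1)$ is a sum of $r$ elements of $\Gamma_d$.

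Summands with last coordinate zero belong to $\operatorname{rec}K'\times\{0\}$. The others have the form $\lambda_i(q_i,1)$, with $\lambda_i>0$ and $\sum\lambda_i=1$. Each $q_i$ is a limit of points $q\in K'$ with $\dim L(K',q)\le d-1=n'-m$. Since $L(K',q)=L(K,p+q)\cap W$, such points satisfy $p+q\in\operatorname{Sk}_m(K)$. Thus $p\in\operatorname{rec}K+\sum\lambda_i(p+q_i)$ is the required representation. □

**Theorem 3.2** *Let $m\ge1$ and let $E\subset H$ contain no $m$-cell. Then for every $x\in\operatorname{dom}A$,*

$$\operatorname{Sk}_m(Ax)\subset A_E(x). \tag{3.1}$$

*If the affine hull of $\operatorname{dom}A$ has dimension $n\in[m,\infty]$, then (1.3) holds.*

*Proof* Let $x^*\in\operatorname{Sk}_m(Ax)$ and $\rho>0$. By Lemma 3.1 and Theorem 3.1, the set (1.2) contains $m$-cells that avoid $x$ and lie in any prescribed neighborhood of $x$. None of them is contained in $E$. This proves (3.1).

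The lineality space of $Ax$ is that of $\mathrm N_{\operatorname{cl}(\operatorname{dom}A)}(x)$, namely $(\operatorname{dom}A-x)^\perp$. It has codimension $n$. As $A_E(x)$ is a closed subset of $Ax$, (1.3) follows from (3.1) and Proposition 3.1. □

Thus two terms suffice whenever $n\ge2m-1$. The following examples show the limits of the theorem.

*Example 3.1* The number $r$ cannot be lowered. Let $\Delta$ be an $n$-simplex in $\mathbb R^n$, $A:=\partial\sigma_\Delta$ and $E:=\{y:\dim Ay>n-m\}$. Then $E$ is a finite union of cones of dimension at most $m-1$. Every point of $A_E(0)$ lies in a face with at most $n-m+1$ vertices. Representing the barycenter of $\Delta=A0$ therefore requires at least $(n+1)/(n-m+1)$ terms.

*Example 3.2* Let $A$ be the subdifferential of $\|\cdot\|_1$ on $\ell^2$. Its domain $E$ is the set of finitely supported sequences, and $A_E(x)=\emptyset$. So a countable union of finite-dimensional sets cannot always be discarded.

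## 4 Lipschitz and D.C. Surfaces

We now work in finite dimensions. For an operator $T$ on $\mathbb R^N\times\mathbb R^k$, we write

$$T_ty:=\{w\in\mathbb R^k:(\xi,w)\in T(t,y)\text{ for some }\xi\in\mathbb R^N\}.$$

**Theorem 4.1** *Let $T$ be maximal monotone with bounded range. Assume that for some $\gamma>0$ and every $t$,*

$$\liminf_{\|y\|\to\infty}\ \inf_{w\in T_ty}\frac{\langle w,y\rangle}{\|y\|}\ge\gamma. \tag{4.1}$$

*Then for each $\eta>0$ there is a Lipschitz map $y:\mathbb R^N\to\mathbb R^k$ such that*

$$\operatorname{dist}\big(0,T_ty(t)\big)\le\eta\quad\text{for all }t.$$

*If $T=\partial F$ with $F$ convex, there is a d.c. map with this property.*

The proof starts from an average, as in the classical Steiner point selection. Since the set of approximate zeros is not convex, the average need not belong to it. We correct it within a coordinate hyperplane, using induction on $k$, and join the corrections for the different hyperplanes by truncation.

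*Proof* Call a map *regular* if it is Lipschitz in the general case, and if it is d.c. in the case $T=\partial F$. The statement is trivial for $k=0$. Let $k\ge1$ and assume it for $k-1$ and every $N$.

*Step 1: a gap function.* Each $T_t$ is maximal monotone. Its range contains every $w$ with $\|w\|<\gamma$, because by (4.1) the solutions of $w\in T_ty+\lambda y$ remain bounded as $\lambda\downarrow0$. Choose $z_t$ with $0\in T_tz_t$.

If $T=\partial F$, put $G(t,z):=F(t,z)-\min F(t,\cdot)$. In the general case, let $M$ bound the range of $T$ and use the following variant of the Fitzpatrick function [9]:

$$G(t,z):=\sup\{\langle w,z-y\rangle-2M\|t-t'\|:\ t'\in\mathbb R^N,\ y\in\mathbb R^k,\ w\in T_{t'}y\}.$$

In both cases $G(t,\cdot)$ is finite and convex, and

$$G(t,\cdot)\ge0=G(t,z_t),\qquad \langle w,z-y\rangle\le G(t,z)\quad\text{if } w\in T_ty. \tag{4.2}$$

In the general case, the inequality $G(t,z_t)\le0$ follows from the monotonicity of $T$.

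Let $\Psi(t,\cdot)$ be the conjugate of $G(t,\cdot)$. By (4.2), $\Psi(t,w)\le\langle w,y\rangle$ if $w\in T_ty$, so $\Psi(t,w)$ is finite for $\|w\|<\gamma$. In the general case $\Psi(\cdot,w)$ is $2M$-Lipschitz. In the convex case

$$\Psi(t,w)=\Psi_0(t,w)-\Psi_0(t,0),\qquad \Psi_0(t,w):=\sup_z\{\langle w,z\rangle-F(t,z)\},$$

and $\Psi_0(\cdot,w)$ is concave. Consequently, for $a<\gamma$ and any finite signed measure $\mu$ on $\mathrm B_a$, the function $t\mapsto\int\Psi(t,\cdot)\,d\mu$ is regular.

*Step 2: averages.* Fix $a\in(0,\gamma)$, to be chosen at the end. Let $\mathbb E$ denote the mean over $\omega\in\mathrm B_a\subset\mathbb R^k$. The gradient $Y(\omega):=\nabla_\omega\Psi(t,\omega)$ exists almost everywhere and is bounded on $\mathrm B_a$. Define

$$c(t):=\mathbb E\,Y,\qquad S_{ij}(t):=a^{-1}\mathbb E[Y_i\omega_j],\qquad \ell_i:=\max_j|S_{ij}|,\qquad \ell:=\max_i\ell_i.$$

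By the divergence theorem and Step 1, all these functions of $t$ are regular.

Since $\omega\in\partial G(t,\cdot)(Y(\omega))$, we have $G(t,Y)\le\langle\omega,Y-z_t\rangle$. Hence $\mathbb E\,G(t,Y)\le a\operatorname{tr}S\le ak\ell$. For $|\tau|\le1$ the weight $1+\tau\omega_j/a$ has mean one and takes values in $[0,2]$. Jensen's inequality gives $G(t,c+\tau Se_j)\le2ak\ell$. By (4.2),

$$\langle w,c+\tau Se_j-y\rangle\le2ak\ell\qquad(w\in T_ty,\ |\tau|\le1,\ 1\le j\le k). \tag{4.3}$$

In particular, if $\ell(t)=0$ then $0\in T_tc(t)$, by maximality.

*Step 3: corrections in hyperplanes.* Put

$$\theta_i:=\tfrac14(14k)^{i-k}\quad(0\le i\le k),\qquad \Lambda_i:=(11k)^{i-1}a/\theta_0\quad(1\le i\le k).$$

Fix $i\in\{1,\dots,k\}$, and let $Q_i$ be the orthogonal projection onto $e_i^\perp$. For $(t,u,h)\in\mathbb R^N\times\mathbb R^k\times e_i^\perp$ set $\Theta(t,u,h):=(t,u+h)$. Consider the sum of $\Theta^*T\Theta$ and the subdifferential of $(t,u,h)\mapsto\Lambda_i\|h\|$.

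This operator is maximal monotone, has bounded range, and is a subdifferential if $T$ is. It satisfies (4.1) in the variable $h$, with parameter $(t,u)$. The induction hypothesis, with tolerance $\Lambda_i/2$, provides a regular map $h=h_i(t,u)\in e_i^\perp$ with the following property. For each $(t,u)$ there are $w\in T_t(u+h)$ and $\nu\in e_i^\perp$ such that

$$\|\nu\|\le1,\qquad\langle\nu,h\rangle=\|h\|,\qquad\|Q_iw+\Lambda_i\nu\|\le\Lambda_i/2.$$

It follows that

$$\|Q_iw\|\le\tfrac32\Lambda_i,\qquad\langle w,h\rangle\le-\tfrac12\Lambda_i\|h\|. \tag{4.4}$$

We claim:

(a) If $\operatorname{dist}(0,T_tu)<\Lambda_i/2$, then $h=0$.

(b) If $\ell_i\ge\ell/2>0$ and $\|u-c\|\le\theta_{i-1}\ell$, then $\|h\|\le13k\theta_{i-1}\ell$ and $\|w\|\le5k\Lambda_i$.

For (a), take $w_0\in T_tu$ with $\|w_0\|<\Lambda_i/2$. Monotonicity gives $\langle w,h\rangle\ge-\|w_0\|\|h\|$, and (4.4) forces $h=0$.

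For (b), write $\theta=\theta_{i-1}$ and $\Lambda=\Lambda_i$, and note that $a\le\theta\Lambda$. Choose $j$ and a sign so that $v:=\pm Se_j$ has $i$-th coordinate $\ell_i$. Then $\|v\|\le k\ell$. Let

$$z:=c+\tau v,\qquad\tau:=(u_i-c_i)/\ell_i.$$

We have $|\tau|\le2\theta\le1/2$, $z-u\in e_i^\perp$ and $\|z-u\|\le3k\theta\ell$. Apply (4.3) at the two points $z\pm v/2$, with $y=u+h$. Together with (4.4), this gives

$$\tfrac12\Lambda\|h\|+\tfrac12|\langle w,v\rangle|\le2ak\ell+\tfrac32\Lambda\cdot3k\theta\ell.$$

Therefore

$$\Lambda\|h\|+|\langle w,v\rangle|\le13k\theta\Lambda\ell\le\Lambda\ell/4,$$

which contains the bound on $h$. Moreover,

$$|w_i|\,\ell/2\le|\langle w,v\rangle|+\|Q_iw\|\,\|v\|\le\big(\tfrac14+\tfrac32k\big)\Lambda\ell.$$

Thus $\|w\|\le(2+3k)\Lambda\le5k\Lambda$, and (b) is proved.

*Step 4: joining the corrections.* For $\kappa\ge0$, let $\Pi(h,\kappa)$ be obtained by truncating each coordinate of $h$ to $[-\kappa,\kappa]$. Put $\kappa_i:=\max\{\ell_i-\ell/2,0\}$ and

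$$u^0(t):=c(t),\qquad u^i(t):=u^{i-1}(t)+\Pi\big(h_i(t,u^{i-1}(t)),\kappa_i(t)\big)\quad(1\le i\le k).$$

These maps are regular. We show that $y:=u^k$ has the required property.

Fix $t$. If $\ell=0$, then $u^k=c$, which is a zero of $T_t$. Suppose $\ell>0$. By induction on $i$,

$$\|u^i-c\|\le\theta_i\ell.$$

Indeed, either $\kappa_i=0$ and the point does not move, or (b) applies and it moves by at most $13k\theta_{i-1}\ell$.

Now choose $i$ with $\ell_i=\ell$. Then $\kappa_i=\ell/2$, while $\|h_i(t,u^{i-1})\|\le\ell/4$. The truncation is inactive at this step, so (b) gives $\operatorname{dist}(0,T_tu^i)\le5k\Lambda_i$. For $j>i$ we have $5k\Lambda_i<\Lambda_j/2$, so by (a) no later step moves the point. Hence

$$\operatorname{dist}(0,T_tu^k)\le5k\Lambda_k.$$

The right-hand side is $a$ times a constant depending only on $k$. It is at most $\eta$ when $a$ is small enough. □

We can now improve the graph of Theorem 3.1.

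**Theorem 4.2** *Let $H=\mathbb R^n$ and let $C$ be $\rho$-transversal to $Ax$ at $x^*$, with span $V$. There exist $\delta>0$ and a Lipschitz map $g:V\to V^\perp$, with $g(0)=0$, such that*

$$\operatorname{dist}\big(x^*,A(x+s+g(s))\big)<\rho\quad\text{for all }s\in C\cap\mathrm B_\delta,$$

*and $g(tv)=o(t)$ as $t\downarrow0$ for every $v\in C\cap\mathrm N_{Ax}(x^*)$. If $A=\partial\varphi$ with $\varphi$ proper, lsc and convex, there is a d.c. map with these properties.*

*Proof* Assume $x=x^*=0$ and put $\tilde A:=(A^{-1}+\mathrm N_{\mathrm B_\rho})^{-1}$. This operator is maximal monotone with range in $\mathrm B_\rho$, and it is a subdifferential if $A$ is. The graphs of $\tilde A$ and $A$ contain the same pairs $(y,p)$ with $\|p\|<\rho$.

Also $\tilde A0\subset A0$. Indeed, if $p\in\tilde A0$, then $p\in A(-\lambda p)$ for some $\lambda\ge0$, and monotonicity against $(0,0)$ gives $\lambda p=0$.

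By transversality, the compact set

$$Z:=\{p\in A0:\|p\|=\rho,\ \langle p,e\rangle\ge0\text{ for some unit vector }e\in C\}$$

does not meet $V$. Choose $\eta>0$ such that $\|Qp\|>3\eta$ on $Z$.

Let $T:=\tilde A+2\eta\,\partial\|Q\cdot\|$, viewed on $V\times V^\perp$. If $s\in V$, $y\in V^\perp$ and $p\in\tilde A(s+y)$, then $\langle p,y\rangle\ge-\rho\|s\|$. So (4.1) holds with $\gamma=2\eta$. Theorem 4.1 gives a Lipschitz (respectively d.c.) map $g$ and, as in (4.4), vectors $p(s)\in\tilde A(s+g(s))$ with

$$\|Qp(s)\|\le3\eta,\qquad\langle p(s),g(s)\rangle\le-\eta\|g(s)\|.$$

Since $\langle p(s),s+g(s)\rangle\ge0$, we obtain

$$\eta\|g(s)\|\le\langle p(s),s\rangle. \tag{4.5}$$

In particular $g(0)=0$, and all cluster points of $p(s)$ as $s\to0$ lie in $A0$.

Suppose that $\|p(s_j)\|=\rho$ for a sequence $s_j\to0$ in $C\setminus\{0\}$. By (4.5), a cluster point $p$ of $(p(s_j))$ belongs to $Z$. But $\|Qp\|\le3\eta$, a contradiction. Hence, for small nonzero $s\in C$, we have $\|p(s)\|<\rho$ and so $p(s)\in A(s+g(s))$.

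Finally, if $v\in C\cap\mathrm N_{A0}(0)$, then $\limsup_{t\downarrow0}\langle p(tv),v\rangle\le0$. So (4.5) gives $g(tv)=o(t)$. □

Countably many of these surfaces exhaust the projection of any open part of the graph.

**Theorem 4.3** *Let $H=\mathbb R^n$ and let $U\subset\operatorname{Gr}A$ be relatively open. Then $\pi(U)$ is the union of a countable family of Lipschitz surfaces, such that every $x\in\pi(U)$ lies on a member of dimension $n-\dim Ax$. If $A$ is a subdifferential, the surfaces can be chosen d.c.*

*Proof* For a subspace $V$ spanned by rational vectors and a rational $\delta>0$, let $Z(V,\delta)$ be the set of $(x,x^*)\in U$ such that

$$\dim V=n-\dim Ax,\qquad Ax\cap(x^*+V)=\{x^*\},\qquad Qx^*+(V^\perp\cap\mathrm B_\delta)\subset Q(Ax).$$

The projections of these sets cover $\pi(U)$. Indeed, given $x\in\pi(U)$, we can take $x^*$ in the relative interior of $Ax$ with $(x,x^*)\in U$, and $V$ complementary to $L(Ax,x^*)$.

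Fix $(x,x^*)\in Z(V,\delta)$. Apply Lemma 3.1(ii) and Theorem 4.2 with a small $\rho<\delta/2$. We get a surface $\Sigma\subset\pi(U)$ of the required type, which is a graph over an open neighborhood $O$ of $Px$ in $V$, and on which $\operatorname{dist}(x^*,Ay)<\delta/2$.

Let $(z,z^*)\in Z(V,\delta)$ satisfy $Pz\in O$ and $\|z^*-x^*\|<\delta/2$. Take $y\in\Sigma$ with $Py=Pz$, and $y^*\in Ay$ with $\|y^*-z^*\|<\delta$. Then $Qy^*$ is interior to $Q(Az)$ in $V^\perp$. Since $y-z\in V^\perp$, monotonicity gives

$$\langle Qy^*-w,y-z\rangle\ge0\quad\text{for all }w\in Q(Az),$$

and hence $z=y\in\Sigma$.

So each point of $Z(V,\delta)$ has a relative neighborhood whose projection lies in a single surface of dimension $\dim V$ contained in $\pi(U)$. The Lindelöf property completes the proof. □

For convex functions we can now say exactly which sets may be discarded.

**Theorem 4.4** *For $E\subset\mathbb R^n$ and $1\le m\le n$, the following are equivalent.*

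(i) *$E$ contains no $m$-dimensional d.c. surface.*

(ii) *$\operatorname{Sk}_m(\partial\varphi(x))\subset(\partial\varphi)_E(x)$ for every proper lsc convex function $\varphi$ and every $x\in\operatorname{dom}\partial\varphi$.*

*If $E$ contains no $m$-dimensional Lipschitz surface, then (3.1) holds for every maximal monotone operator on $\mathbb R^n$.*

*Proof* For (i)⇒(ii) and the last assertion, repeat the proof of (3.1), using Theorem 4.2 and the graphs over small open balls of $V$ contained in $C\setminus\{0\}$.

Conversely, suppose that in suitable orthogonal coordinates $(s,y)\in\mathbb R^m\times\mathbb R^{n-m}$, the set $E$ contains the graph of $g$ over a nonempty open set $O$. Assume $g_j=\alpha_j-\beta_j$ with $\alpha_j,\beta_j$ finite and convex. Define

$$\varphi(s,y):=\sum_{j=1}^{n-m}\max\{2\beta_j(s)+y_j,\ 2\alpha_j(s)-y_j\}.$$

Choose $s_0\in O$ at which all $\alpha_j,\beta_j$ are differentiable, and put $x:=(s_0,g(s_0))$. Then $\partial\varphi(x)$ is a sum of $n-m$ segments. Its center $x^*$ lies in $\operatorname{Sk}_m(\partial\varphi(x))$ and has zero $y$-component.

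A point near $x$ and outside $E$ has $y_j\ne g_j(s)$ for some $j$. Every subgradient there has $y_j$-component $\pm1$. Thus $x^*\notin(\partial\varphi)_E(x)$. □

For $m=1$, Lemma 2.1 and (1.1) show that (ii) is the equality $\operatorname{bd}(\partial\varphi(x))=(\partial\varphi)_E(x)$.

## 5 Nonconvex Analysis

Let $\Omega\subset\mathbb R^n$ be open. We call $u:\Omega\to\mathbb R$ *semiconcave* if each point has a neighborhood on which $\frac\lambda2\|\cdot\|^2-u$ is convex for some $\lambda$. This is local semiconcavity with linear modulus.

We denote by $D^+u(x)$ the superdifferential, by $D^*u(x)$ the set of limits of gradients at points tending to $x$, and by $\Sigma(u)$ the set where $u$ is not differentiable. The map $D^*u$ has closed graph, and $\emptyset\ne D^*u(x)\subset D^+u(x)$. The set $D^+u(x)$ is a singleton exactly when $x\notin\Sigma(u)$; see [6].

On a small ball, $D^+u(y)=\lambda y-\partial\varphi(y)$ with $\varphi$ proper, lsc and convex. The map $(y,p)\mapsto(y,\lambda y-p)$ is a homeomorphism between the two graphs and is affine on each value. So the results of Sect. 4 apply locally to $D^+u$.

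The hypothesis of the next theorem is that of Albano and Cannarsa [1].

**Theorem 5.1** *Let $u$ be semiconcave, $p\in\operatorname{bd}(D^+u(x))\setminus D^*u(x)$ and $m:=\operatorname{codim}(D^+u(x),p)$.*

(i) *There exist an $m$-dimensional closed convex cone $C$ with span $V$, a d.c. map $g:V\to V^\perp$ with $g(0)=0$, and $\delta>0$, such that $x+s+g(s)\in\Sigma(u)$ for all $s\in C\cap\mathrm B_\delta$.*

(ii) *For every nonzero $q\in\mathrm N_{D^+u(x)}(p)$, the set $\Sigma(u)$ contains a d.c. arc $t\mapsto x-tq+o(t)$, defined for small $t\ge0$.*

*In both cases $\operatorname{diam}D^+u$ is bounded away from zero on the set constructed.*

*Proof* Choose $\rho>0$ such that $\operatorname{dist}(p,D^*u(y))\ge3\rho$ for $y$ near $x$. Apply Theorem 4.2 to $\partial\varphi$ at $(x,\lambda x-p)$. For (i) use the cone of Lemma 3.1(i), and for (ii) the ray generated by $-q$. After decreasing $\delta$, every point $y$ of the resulting graph satisfies $\operatorname{dist}(p,D^+u(y))<2\rho$. Hence $\operatorname{diam}D^+u(y)\ge\rho$. □

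*Example 5.1* Let $u=-\sigma_K$, where $K\subset\mathbb R^3$ is a compact solid circular cylinder, and let $p$ be the midpoint of a generator of $D^+u(0)=-K$. The normal cone at $p$ is a ray, so the propagation theorem of [1] gives a one-dimensional singular set. Here $m=2$, and Theorem 5.1 gives a two-dimensional one. In general $m$ cannot be increased: if $K$ is a ball of dimension $n-m\ge1$, then $\Sigma(-\sigma_K)$ is an $m$-dimensional subspace.

**Theorem 5.2** *Let $h:\Omega\times\mathbb R^n\to\mathbb R$ be continuous, and assume that no set $\{p:h(x,p)=0\}$ contains a nondegenerate segment. Let $u$ be semiconcave, with $h(x,\nabla u(x))=0$ wherever $\nabla u(x)$ exists. Then $\Sigma(u)$ is the union of a countable family of d.c. surfaces, and each $x\in\Sigma(u)$ lies on a member of dimension $n-\dim D^+u(x)$. For every open set $O$ meeting $\Sigma(u)$,*

$$\dim(\Sigma(u)\cap O)=\dim_{\mathcal H}(\Sigma(u)\cap O)=n-\min_{x\in\Sigma(u)\cap O}\dim D^+u(x).$$

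*Proof* The set $U:=\{(x,p):p\in D^+u(x),\ h(x,p)\ne0\}$ is open in the graph of $D^+u$. If $x$ is singular, then $D^+u(x)$ contains a segment, so $x\in\pi(U)$. If $x$ is not singular, the equation gives $x\notin\pi(U)$. Thus $\Sigma(u)=\pi(U)$.

The first assertion follows by applying Theorem 4.3 on countably many balls covering $\Omega$. The dimension formula follows from the first assertion on $O\cap\Omega$. □

The theorem covers stationary and evolutionary Hamilton–Jacobi equations with continuous Hamiltonians that are strictly convex in the spatial gradient.

For a nonempty closed set $F$, let $d_F$ and $P_F$ be the distance function and the metric projection. In $\mathbb R^n$, the function $d_F$ is semiconcave off $F$ and satisfies $\|\nabla d_F\|=1$ there wherever it is differentiable. Its singular points off $F$ are the points with more than one nearest point in $F$ [6]; they form the *medial axis* of $F$. Hence Theorem 5.2 gives the following.

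**Corollary 5.1** *The medial axis of a nonempty closed subset of $\mathbb R^n$ is a countable union of d.c. surfaces of dimensions between $0$ and $n-1$. In every open set that it meets, its Hausdorff dimension is an integer and equals its topological dimension.*

We end with two applications in Hilbert spaces. Following [3], consider the continuous convex function

$$\varphi_F(y):=\sup_{z\in F}\big\{\langle z,y\rangle-\tfrac12\|z\|^2\big\}.$$

We have $P_F\subset\partial\varphi_F$. If $P_F$ is single-valued near $y$ and continuous at $y$, monotonicity gives $\partial\varphi_F(y)=\{P_Fy\}$.

Recall from [17] that, if $F$ is uniformly $R$-prox-regular, then $P_F$ is single-valued and continuous on $\{d_F<R\}$. Moreover, for $x\in F$ and $\|v\|<R$, the vector $v$ lies in the proximal normal cone $\mathrm N_F^P(x)$ exactly when $P_F(x+v)=x$.

**Corollary 5.2** *Let $F\subset H$ be uniformly $R$-prox-regular, and let $E$ contain no $m$-cell. Then for $x\in F$,*

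$$\operatorname{Sk}_m\big(\mathrm N^P_F(x)\big)\subset\operatorname*{Limsup}_{y\to x,\ y\in F\setminus(E\cup\{x\})}\mathrm N_F^P(y).$$

*If $H=\mathbb R^n$, then $F$ is a countable union of d.c. surfaces.*

*Proof* Let $A:=(\partial\varphi_F)^{-1}=\partial\varphi_F^*$ and $U:=\{(y,y^*)\in\operatorname{Gr}A:d_F(y^*)<R\}$. This relatively open set consists of the pairs $(y,y+v)$ with $y\in F$, $v\in\mathrm N_F^P(y)$ and $\|v\|<R$. The inclusion follows from (3.1) for normals of norm less than $R$, and then for all normals by homogeneity. Since $\pi(U)=F$, Theorem 4.3 gives the last assertion. □

A set $F$ is *Chebyshev* if $P_F$ is single-valued on all of $H$. Westphal and Frerking [22] used monotonicity to find curves of discontinuity points of $P_F$ when such a set is not convex. Theorem 3.2 gives cells of every dimension.

**Corollary 5.3** *Let $F$ be a Chebyshev set in an infinite-dimensional Hilbert space, and let $E$ be the set of discontinuity points of $P_F$. If an open set $O$ meets $E$, then $E\cap O$ contains an $m$-cell for every $m$. In particular, $F$ is convex whenever $E$ has finite topological dimension.*

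*Proof* Suppose that $E\cap O$ contains no $m$-cell, and let $x\in O$. Every extreme point of $\partial\varphi_F(x)$ has infinite codimension. By (3.1), it is a norm limit of points $P_Fy_j$ with $y_j\to x$, so it equals $P_Fx$. The Krein–Milman theorem gives $\partial\varphi_F(x)=\{P_Fx\}$.

For any sequence $x_j\to x$, the bounded sequence $(P_Fx_j)$ therefore converges weakly to $P_Fx$. Since $\|P_Fx_j-x\|\to\|P_Fx-x\|$, it converges strongly. Thus $E\cap O=\emptyset$.

The last assertion follows because a Chebyshev set with continuous metric projection is convex [3]. □
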